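# Noisy Gradient Descent Finds Global Minima of Deep Networks Despite Vanishing Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Vanishing gradients are usually avoided by changing the architecture or by tuning the initialization. This paper proves that isotropic noise is enough. We study fully-connected sigmoid and tanh networks without skip connections or normalization, started from Gaussian weights of any variance below the critical one, including zero. Gradient descent needs time exponential in the depth to train these networks, and for the standard sigmoid network this holds at every width. With the same step size, perturbed gradient descent converges to zero training loss using a width and a number of iterations polynomial in the depth. The Langevin algorithm likewise reaches any prescribed loss in polynomial time. Neither algorithm is told the critical variance. The noise carries the weights to the edge of chaos, and we show that the data is fit there and not earlier.

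## 1 Introduction

A long-standing puzzle in deep learning is why depth makes optimization hard. The classical answer is that signals and gradients shrink by a constant factor in each layer (Bengio et al., 1994; Glorot & Bengio, 2010). The known cures are built into the model: skip connections (He et al., 2016), or a weight variance tuned to a critical value called the edge of chaos (Poole et al., 2016; Schoenholz et al., 2017). Du et al. (2019) proved that gradient descent finds global minima of deep networks with smooth activations. Their bounds are exponential in the depth for fully-connected networks and polynomial for ResNets. As they point out, comparing two upper bounds does not show that the gap is real.

A second puzzle is that the model need not always be changed. Neelakantan et al. (2015) observed that Gaussian noise in the gradient can rescue a deep network from a poor initialization. The theory of escaping strict saddle points does not cover this situation, because it needs negative curvature that is not exponentially small.

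This paper addresses both questions for sigmoidal activations. There are $n$ data points, $H$ hidden layers of width $m$, and the loss is quadratic. All layers are trained with one step size. We prove the following.

- As a warm-up, we show that the gap is real. For the fully-connected sigmoid network of Du et al. (2019), gradient descent with stable step sizes needs either width $e^{\Omega(H)}$ or training time $e^{\Omega(H)}$ to improve on the zero predictor. For wide networks, an exponential lower bound holds at every subcritical variance.
- Our main result concerns perturbed gradient descent, which adds Gaussian noise when the gradient is small relative to the loss. From every subcritical variance, if $m\ge \mathrm{poly}(n,H)$, it converges to a global minimum and reaches loss $\epsilon$ in $\mathrm{poly}(n,H)\log(1/\epsilon)$ iterations.
- We then treat the Langevin algorithm, which adds the same small noise at every iteration. It reaches loss $\epsilon$ with width and time $\mathrm{poly}(n,H,1/\epsilon)$.

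For both algorithms, the per-layer gain of the network is $1-O(\log m/H)$ by the time it distinguishes two inputs. Criticality is therefore an outcome of training, and not an assumption on the initialization.

### 1.1 Organization

Section 2 reviews related work and Section 3 gives the setup. Section 4 explains the proof technique. Section 5 contains the lower bounds, and Sections 6 and 7 contain the two convergence theorems. Section 8 concludes. All proofs are in the appendix.

## 2 Related Works

One line of work studies noise through the geometry of the loss. Perturbed gradient descent escapes strict saddle points in polynomial time (Ge et al., 2015; Jin et al., 2017). Du et al. (2017) constructed a function on which gradient descent needs exponential time to do so. Zhou et al. (2019) showed that noise escapes a spurious minimum of a two-layer network. General guarantees for Langevin dynamics on non-convex losses can be exponential in the dimension (Raginsky et al., 2017). Tsipory et al. (2026) recently obtained loss guarantees for deep networks by a thermodynamic argument. To our knowledge, ours is the first exponential-in-depth separation between gradient descent and its noisy versions on a standard nonlinear network. The mechanism differs from saddle escape: our noise is small in each coordinate, but it accumulates until it changes the distribution of the weights.

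A second line of work describes deep networks at infinite width. Poole et al. (2016) and Schoenholz et al. (2017) identified the ordered and chaotic phases. Xiao et al. (2020) found that the infinite-width tangent kernel is exponentially ill-conditioned in the ordered phase. Agarwal et al. (2021) proved that depth improves conditioning for centered activations. We use the Hermite expansion of these kernels (Daniely et al., 2016) and its interpretation as a branching process (Liang & Tran-Bach, 2022). Zhang et al. (2021) observed experimentally that the weight variance grows during training and can carry a network to the edge of chaos.

Exponential lower bounds at finite width are known for deep linear networks (Shamir, 2019; Hu et al., 2020). Rawal & DeWeese (2026) study how the escape time of deep nonlinear networks scales with a small initialization. Our lower bounds are for nonlinear networks at a fixed initialization scale.

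The closest paper is Du et al. (2019), whose Gram matrix framework we follow. Ignoring data-dependent parameters and logarithms, their fully-connected theorem needs $m\gtrsim n^42^{O(H)}$ and $n^22^{O(H)}\log(1/\epsilon)$ iterations. For the same sigmoid network and initialization, Theorem 6.1 below needs $m\gtrsim n^3H^{40}$ and $nH^4\log(1/\epsilon)$ iterations. Allen-Zhu et al. (2019) obtain bounds polynomial in $H$ for ReLU networks, but they initialize exactly at the critical variance.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The letter $Z$ denotes a standard Gaussian variable. Constants $c,C>0$ depend only on the activation unless stated otherwise, and may change from line to line. For a failure probability $\delta\in(0,1/2)$ and input dimension $d$, we put
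$$\ell=\log(ndHm/\delta).$$

### 3.2 Activation Function

For $q\ge0$ define
$$V(q)=\mathbb E\,\sigma(\sqrt qZ)^2,\qquad X(q)=\mathbb E\,\sigma'(\sqrt qZ)^2 .$$

**Condition 3.1 (Sigmoidal and Smooth).** The function $\sigma$ is nondecreasing, nonconstant and $C^3$, and $\sigma,\sigma',\sigma'',\sigma'''$ are bounded.

**Condition 3.2 (Stable Norms).** We have $|qV'(q)|<V(q)$ for all $q>0$. In addition, either (a) $\sigma(0)\ne0$, or (b) $\sigma$ is odd and $\sigma'$ is largest at $0$.

We assume both conditions throughout. They are unchanged when $\sigma$ is multiplied by a positive constant. To check Condition 3.2, note that $qV'(q)=\mathbb E[g\sigma(g)\sigma'(g)]$ for $g\sim N(0,q)$.

- The sigmoid has $|z\sigma'(z)|\le1/e$, $\mathbb E\sigma(g)=1/2$ and $V\ge1/4$. Hence $|qV'|\le 2V/e$, and case (a) applies.
- The functions tanh, erf and arctan have $0<z\sigma'(z)/\sigma(z)<1$ for $z\neq0$, and case (b) applies.

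### 3.3 Problem Setup

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors, the labels satisfy $|y_i|\le1$, and $d,H\ge2$. With $x^{(0)}=x$, the network is
$$g^{(h)}=W^{(h)}x^{(h-1)},\qquad x^{(h)}=\frac{\sigma(g^{(h)})}{\sqrt m}\quad(1\le h\le H),\qquad f(\theta,x)=a^\top x^{(H)} .$$
Here $W^{(1)}\in\mathbb R^{m\times d}$, the other matrices are $m\times m$, and $\theta$ is the vector of all entries of the $W^{(h)}$ and $a$. We write $u_i(\theta)=f(\theta,x_i)$ and
$$L(\theta)=\tfrac12\|u(\theta)-y\|^2 .$$
The initialization is $\theta(0)\sim N(0,s_0I)$.

The fully-connected model of Du et al. (2019) is the case $s_0=1$, with their normalizing factor $\sqrt{c_\sigma}$ absorbed into $\sigma$. For the sigmoid, Jensen's inequality gives $c_\sigma=1/\mathbb E[\mathrm{sigmoid}(Z)^2]<4$. Their sigmoid network therefore satisfies
$$2\sqrt{s_0}\,\|\sigma'\|_\infty<1. \tag{1}$$

**Definition 3.1 (Critical Variance).** For a weight variance $s\ge0$, let
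$$q_1=s,\qquad q_{h+1}=sV(q_h),\qquad \chi_h=sX(q_h),\qquad \chi(s)=\lim_{h\to\infty}\chi_h .$$
The critical variance $s_*$ is the smallest $s$ with $\chi(s)=1$.

The number $\chi(s)$ is the factor by which a deep layer multiplies the squared norm of a backpropagated gradient. Lemma F.1 shows that $s_*$ exists and that $\chi$ is continuous on $[0,s_*]$. Since $\chi(s)\le s\|\sigma'\|_\infty^2$, we have $s_*\ge\|\sigma'\|_\infty^{-2}$. In particular, (1) implies $s_0<s_*/4$.

## 4 Technique Overview

We split each iterate into the accumulated noise and the accumulated gradient steps:
$$\theta(k)=B(s(k))+\Delta(k).$$
Here $B$ is a Brownian motion in parameter space, and $s(k)$ is $s_0$ plus the noise variance added so far. The point $B(s)$ is a Gaussian network of variance $s$, so the noise moves through all variances between $s_0$ and $s_*$.

**Analysis of the Random Path.** For $s$ well below $s_*$, the network at $B(s)$ is almost constant in its input. In the window $s\in[s_*(1-1/H),\,s_*]$, the Gram matrix of the last hidden layer has least eigenvalue $\Omega(H^{-2})$. This is the same order that Du et al. (2019) obtain for ResNets. For the sigmoid, it comes from the probability that a critical branching process has exactly one descendant after $H$ generations.

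**Analysis of Perturbation During Training.** We need the network to be nearly linear in $\Delta$ at a width polynomial in $H$. Multiplying the operator norms of the layers loses $2^{O(H)}$, so we bound whole products of layer Jacobians with Chevet's inequality. These products also have small entries. A resolvent identity then shows that they remain bounded when the weights move.

**Controlling the Gradient Steps.** The noise moves the parameters far outside any region where the network is linear, so the Jacobian does not stay near its initial value. We linearize around the moving point $B(s(k))$ instead. In these coordinates, $\Delta$ follows the least-mean-squares algorithm with changing regressors. The classical inequality for that algorithm (Cesa-Bianchi et al., 1996; Hassibi et al., 1996) bounds $\|\Delta(k)\|$ however the regressors change. For the Langevin algorithm we must also show that fresh noise barely changes the predictions. We do this with Itô's formula and a bound on the Laplacian of $f$.

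## 5 Warm Up: Lower Bounds for GD on Deep Fully-connected Networks

Gradient descent is the iteration $\theta(k+1)=\theta(k)-\eta_k\nabla L(\theta(k))$.

**Definition 5.1.** A step of size $\eta$ from $\theta$ is *stable* if
$$L(\theta-t\nabla L(\theta))\le L(\theta)-\tfrac t2\|\nabla L(\theta)\|^2\quad\text{for all }t\in[0,\eta].$$

This holds whenever $\nabla L$ is $(1/\eta)$-Lipschitz along the step.

**Theorem 5.1 (Exponential Time at Every Width).** Assume (1) and $\sum_iy_i=0$. There are $c,H_0>0$, depending only on $\sigma,s_0,\delta$, with the following property. For all $H\ge H_0$ and all $m\ge1$, with probability at least $1-\delta$, every sequence of stable steps satisfies
$$L(\theta(k))\ge\tfrac12\|y\|^2-n\sqrt m\,e^{-cH}\qquad\text{whenever}\qquad\sum_{j<k}\eta_j\le \frac{e^{cH}}{n}.$$

The step sizes may be chosen adaptively. If they are polynomially bounded, then either the width or the number of iterations must be exponential, even on two points. Together with the ResNet theorem of Du et al. (2019), this separates the two architectures exponentially.

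The next result covers every subcritical variance, with the step size used in our positive results. From now on, $c_0>0$ is a sufficiently small constant depending only on $\sigma$.

**Theorem 5.2 (Exponential Time at Every Subcritical Variance).** Let $0\le s_0<s_*$. There are $c,C>0$, depending only on $\sigma$ and $s_0$, with the following property. If $CH^{36}\ell^3\le m\le e^{cH}$, then with probability at least $1-\delta$, gradient descent with any step sizes $0<\eta_k\le c_0/(nH)$ satisfies
$$\max_{i,j}|u_i(\theta(k))-u_j(\theta(k))|\le e^{-cH}\qquad\text{for all }k\le e^{cH}.$$

## 6 Convergence Result of Perturbed GD

The rate depends on the data only through the Gram matrix of a single layer.

**Definition 6.1.** Let $K^{(0)}_{ij}=\langle x_i,x_j\rangle$. For $h\ge1$, let
$$K^{(h)}_{ij}(s)=\mathbb E[\sigma(v_i)\sigma(v_j)],\qquad v\sim N\big(0,\,sK^{(h-1)}(s)\big).$$
Define
$$\lambda=\min_{s\in[s_*/2,\,s_*]}\lambda_{\min}\big(K^{(1)}(s)\big).$$

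This number does not depend on the depth. It is positive when no two inputs are parallel (Section F.2), and we assume $\lambda>0$.

The algorithm follows the pattern of Jin et al. (2017), except that it compares the gradient with the loss. With independent $\xi(k)\sim N(0,I)$, it is
$$\theta(k+1)=\begin{cases}\theta(k)-\eta\nabla L(\theta(k))&\text{if }\|\nabla L(\theta(k))\|^2\ge\mu L(\theta(k)),\\ \theta(k)+\tau\xi(k)&\text{otherwise.}\end{cases}\tag{2}$$
Let $s(k)=s_0+j\tau^2$, where $j$ is the number of perturbations made before iteration $k$.

**Theorem 6.1 (Convergence Rate of Perturbed Gradient Descent).** Let $0\le s_0\le s_*$, and set
$$\eta=\frac{c_0}{nH},\qquad\mu=\frac{c_0\lambda}{H^2},\qquad\tau^2=\frac1{H\|\sigma'\|_\infty^2}.$$
Suppose $m\ge Cn^3H^{40}\ell^5/\lambda^3$. With probability at least $1-\delta$, algorithm (2) has the following properties.

1. It makes at most $CH$ perturbations. After the last one, $L$ decreases by a factor of at least $1-\eta\mu/8$ per iteration, and $\theta(k)$ converges to a point of zero loss.
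2. For every $\epsilon\in(0,1)$, it reaches $L(\theta(k))\le\epsilon$ for some
$$k\le\frac{CnH^4}{\lambda}\Big(\ell+\log\frac1\epsilon\Big).$$
3. At every iteration where two predictions differ by at least $1/2$,
$$1-\frac{C\log m}{H}\le\chi(s(k))\le1. \tag{3}$$

The width does not depend on $\epsilon$. The theorem includes $s_0=0$, where all weights start at zero.

Part 3 says where the algorithm ends. The function $\chi$ is continuous and is below $1$ on $[0,s_*)$. So for labels $\pm1$ of both signs and polynomial width, the final variance tends to $s_*$ as $H\to\infty$, whatever the initial variance was.

**Remark 6.1.** In case (a), enough depth removes $\lambda$ altogether. If $|\langle x_i,x_j\rangle|\le1-\rho$ for $i\ne j$ and $H\ge C\log(2n)/\rho$, then Theorems 6.1 and 7.1 hold with $\lambda$ replaced by $1$. The proof is in Section F.2.

## 7 Convergence Result of the Langevin Algorithm

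We now remove the test in (2) and add noise at every iteration:
$$\theta(k+1)=\theta(k)-\eta\nabla L(\theta(k))+\tau\xi(k). \tag{4}$$
Here $s(k)=s_0+k\tau^2$.

**Theorem 7.1 (Convergence of the Langevin Algorithm).** Let $0\le s_0\le s_*(1-1/H)$, $\eta=c_0/(nH)$ and $0<\tau^2\le s_*/(4H)$. Suppose
$$m\ge\frac{Cn^2H^{34}\ell^3}{\lambda^2\tau^4}.$$
With probability at least $1-\delta$, algorithm (4) satisfies
$$L(\theta(k))\le\frac{Cn^3H^{48}\ell^2}{\lambda^2}\,\tau^2\qquad\text{for every }k\text{ with }s_*\Big(1-\frac1{2H}\Big)\le s(k)\le s_* .$$
Moreover, (3) holds at every iteration with $s(k)\le s_*$ where two predictions differ by at least $1/2$.

Since $\ell$ is only logarithmic in $m$, we can take $1/\tau$ and $m$ polynomial in $n,H,1/\lambda,1/\epsilon,\log(d/\delta)$ and obtain loss at most $\epsilon$ within $s_*/\tau^2$ iterations.

The theorem also describes the learning curve of a deep network on labels $\pm1$ of both signs. The loss stays bounded away from zero for $(s_*-s_0-o(1))/\tau^2$ iterations, and it is small by iteration $\lfloor(s_*-s_0)/\tau^2\rfloor$. To leading order, the time of this drop does not depend on the data.

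## 8 Conclusion

For deep sigmoidal networks, vanishing gradients make gradient descent exponentially slow, and isotropic noise restores polynomial time. The noise raises the weight variance until the network is critical. Meanwhile the gradient steps stay small enough not to interfere, and at criticality they fit the data.

We list some questions that remain open.

1. Our activations are bounded. Softplus and ReLU are not covered.
2. The exponents of $H$ are large, and we made no attempt to optimize them.
3. Theorem 7.1 needs $\tau\gg m^{-1/4}$, and it says nothing once $s(k)$ passes $s_*$. We do not know whether the Langevin algorithm can remain at the edge of chaos.
4. Mini-batch noise is not isotropic, and our argument does not apply to it.
5. Our results concern the training loss only.

# Appendix

Throughout the appendix,
$$\zeta=\sqrt{\ell/m},\qquad r(\theta)=u(\theta)-y,\qquad J(\theta)=\partial u/\partial\theta .$$
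We write $\mathrm{Lap}$ for the Laplacian in $\theta$. The *critical window* is the interval $[s_*(1-1/H),\,s_*]$. We put
$$\gamma(s)=\max\{\sqrt{\chi(s)},\,\gamma_0\},$$
where $\gamma_0\in[1/2,1)$ is the constant of Lemma F.1.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-A\ell}$, where $A$ can be made as large as we wish by adjusting constants. Each proof intersects $e^{O(\ell)}$ such events, so the total failure probability is at most $\delta$.

## A Proof Sketch

Theorem 5.1 has a direct proof. The other theorems follow from three lemmas. The first describes the network on a ball around a Gaussian point.

**Lemma A.1 (The Network near a Gaussian Point).** Let $0\le s\le s_*$ and $B\sim N(0,sI)$. Let $R\ge1$ satisfy $H^{17}R^2\zeta\le c$, and fix unit vectors $x,x'$. W.h.p., $|f(B,x)|\le C\sqrt\ell$ and the following hold on the ball $\|\theta-B\|\le R$.

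1. $\|\nabla f(\theta,x)\|\le C\sqrt H$ and $\|\nabla f(\theta,x)-\nabla f(B,x)\|\le CH^{14}R\zeta$. Also, $\nabla f(\cdot,x)$ is $CH^{18}$-Lipschitz.
2. $|\mathrm{Lap}\,f(\theta,x)|\le CH^{21}R\sqrt\ell$.
3. $|f(\theta,x)-f(\theta,x')|\le CH^6\sqrt m\,\gamma(s)^H$.

The other two lemmas concern the Gram matrix of the last hidden layer.

**Lemma A.2 (Concentration of the Gram Matrix).** Let $0\le s\le s_*$ and $H^3\zeta\le c$. At $B\sim N(0,sI)$, w.h.p.,
$$\big|\langle x_i^{(H)},x_j^{(H)}\rangle-K^{(H)}_{ij}(s)\big|\le CH^2\zeta\quad\text{for all }i,j.$$

**Lemma A.3 (Least Eigenvalue in the Critical Window).** For $s$ in the critical window, $\lambda_{\min}(K^{(H)}(s))\ge c\lambda/H^2$.

Sections B, C and D derive the theorems from these lemmas. Section E proves Lemmas A.1 and A.2, and Section F proves Lemma A.3. Section G lists the standard inequalities that we use.

## B Proofs for Section 5

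**Proof of Theorem 5.1.** Constants in this proof may depend on $s_0$ and $\delta$. We first show that the network is almost constant on a large ball, and then that leaving the ball takes exponential time.

By (1), we can choose $c_1>0$ such that $\gamma_1=(2\sqrt{s_0}+2c_1)\|\sigma'\|_\infty<1$. Let $\mathcal B$ be the closed ball of radius $c_1\sqrt{m(H-1)}$ around $\theta(0)$.

The function $\sum_{h=2}^H\|W^{(h)}\|$ is $\sqrt{H-1}$-Lipschitz in $\theta$. By Lemma G.1, its mean at initialization is at most $2(H-1)\sqrt{s_0m}$. Also, given the hidden layers, $u(\theta(0))$ is a Gaussian vector with bounded coordinate variances. So for $H\ge H_0$, with probability at least $1-\delta$,
$$\sum_{h=2}^H\|W^{(h)}\|\le(H-1)\sqrt m\,(2\sqrt{s_0}+2c_1)\ \text{ on }\mathcal B,\qquad\|a(0)\|^2\le Cm,\qquad\|u(\theta(0))\|^2\le Cn .$$

Layer $h$ has Lipschitz constant at most $\|\sigma'\|_\infty\|W^{(h)}\|/\sqrt m$, and $\|x_i^{(1)}\|\le\|\sigma\|_\infty$. By the AM–GM inequality, $\|x_i^{(H)}-x_1^{(H)}\|\le C\gamma_1^H$ on $\mathcal B$. Since $\sum_iy_i=0$, on $\mathcal B$ we have
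$$|\langle y,u\rangle|\le Cn\sqrt{mH}\,\gamma_1^H\le\beta:=n\sqrt m\,e^{-cH},$$
for small $c$ and large $H_0$. Thus $L\ge\frac12\|y\|^2-\beta$ on $\mathcal B$.

Write $t_k=\sum_{j<k}\eta_j$. Suppose the iterates first leave $\mathcal B$ at a step $K$ with $t_K\le e^{cH}/n$. Shorten the last step so that it ends on the boundary of $\mathcal B$. It is still stable. For $k\le K$ put
$$E_k=L(\theta(k))-\tfrac12\|y\|^2+\beta,\qquad G_k=\|\nabla L(\theta(k))\|,\qquad S=\sum_{k<K}t_{k+1}\eta_kG_k^2 .$$
Then $0\le E_k\le\frac12\|u(\theta(k))\|^2+2\beta$. Stability and summation by parts give
$$S\le2\sum_{k<K}t_{k+1}(E_k-E_{k+1})\le2\sum_{k<K}\eta_kE_k .$$

The network is linear in $a$, so at $\theta(k)$,
$$\langle a,\nabla_aL\rangle=\langle u-y,u\rangle\ge2E_k-5\beta .$$
Expand $\|a(k+1)\|^2$, sum over $k$, and use $\eta_k\le t_{k+1}$. This gives
$$4\sum_{k<K}\eta_kE_k\le\|a(0)\|^2+10\beta t_K+S .$$
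Combining the two bounds yields $S\le\|a(0)\|^2+10\beta t_K\le Cm$.

Stability also gives $\sum_k\eta_kG_k^2\le2E_0\le Cnm$. By Cauchy–Schwarz, the length of the path satisfies
$$\Big(\sum_{k<K}\eta_kG_k\Big)^2\le\Big(S+\frac{2E_0}n\Big)\sum_{k<K}\frac{\eta_k}{t_{k+1}+1/n}\le Cm\log(1+nt_K)\le Cm(1+cH).$$
Here $C$ does not depend on $c$. For small $c$ and large $H_0$, the right side is less than $c_1^2m(H-1)$. This contradicts $\theta(K)\in\partial\mathcal B$. ∎

**Proof of Theorem 5.2.** Take $R=C_1\sqrt{H\ell}$ with $C_1$ large. Apply Lemma A.1 with $B=\theta(0)$ and radius $2R$ to the points $\pm x_i$. The assumed width allows this.

Let $\beta=CH^6\sqrt m\,\gamma(s_0)^H$. Since $\gamma(s_0)<1$, the number $\beta$ is exponentially small when $c$ is small. The difference $\varphi$ between the outputs at two of our points satisfies $|\varphi|\le\beta$ and has a $CH^{18}$-Lipschitz gradient. Taylor's formula with a displacement of length $\sqrt\beta$ gives, on the ball of radius $R$,
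$$\|\nabla\varphi\|\le\beta_1:=CH^{18}\sqrt\beta\le e^{-cH}.$$
It suffices to show that the iterates stay in this ball for $1/\beta_1$ steps.

In case (b), $f(\theta,-x)=-f(\theta,x)$. Hence $|u_i|\le\beta$ and $\|\nabla u_i\|\le\beta_1$. Each step has length at most $C\beta_1$, and the claim follows.

In case (a), let $\bar u$ and $\bar y$ be the averages of $u$ and $y$, and let $e=\bar u-\bar y$. Then
$$\nabla L=ne\nabla\bar u+v,\qquad v=\sum_i(r_i-e)(\nabla u_i-\nabla\bar u),\qquad\|v\|\le3n\beta_1 .$$
The function $V$ is bounded below on bounded intervals. So Lemma A.2 gives $\|\nabla_au_1(B)\|=\|x_1^{(H)}\|\ge c'$, with $c'>0$ depending only on $\sigma$. By Lemma A.1(1), for any $\theta,\theta'$ in the ball of radius $2R$,
$$c''\le\langle\nabla\bar u(\theta),\nabla\bar u(\theta')\rangle\le CH .$$
For a step that starts in the smaller ball and ends in the larger one, integrating $\nabla\bar u$ along the step gives
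$$|e_{k+1}|\le(1-c''n\eta_k)|e_k|+C\beta_1 .$$

We have $|e_0|\le C\sqrt\ell$. By induction, for $k\le1/\beta_1$, we get $|e_k|\le C\sqrt\ell$, so each step has length at most $R$ and ends in the larger ball. Summing the recursion gives $\sum_{j\le k}n\eta_j|e_j|\le C\sqrt\ell$. The whole path therefore has length at most $C\sqrt{H\ell}\le R$, which closes the induction. ∎

## C Proofs for Section 6

The following lemma describes one gradient step near a Gaussian point.

**Lemma C.1.** Let $B\sim N(0,sI)$ with $s\le s_*$, and let $\eta,\mu$ be as in Theorem 6.1. Suppose $R\ge1$ and
$$H^{17}\Big(\sqrt nR^2+\frac{nR}{\lambda}\Big)\zeta\le c. \tag{5}$$
Put $Y=C\sqrt{n\ell}$. W.h.p., the following hold for every $\theta=B+\Delta$ with $\|\Delta\|\le R$, where $r=r(\theta)$ and $\Delta^+=\Delta-\eta\nabla L(\theta)$.

1. $\|r\|\le Y+C\sqrt{nH}R$ and $\|\Delta^+\|^2\le\|\Delta\|^2+\eta\min\{Y^2,\,2Y\|r\|\}$.
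2. If $\|\Delta^+\|\le R$ and $\|\nabla L(\theta)\|^2\ge\mu L(\theta)$, then $\|r(B+\Delta^+)\|\le(1-\eta\mu/8)\|r\|$.
3. If $s$ is in the critical window, then $\|\nabla L(\theta)\|^2\ge\mu L(\theta)$.
4. If two predictions at $\theta$ differ by at least $1/2$, then $\chi(s)\ge1-C\log m/H$.

**Proof of Theorem 6.1.** Sample the perturbations in advance, so that the $j$-th one is $\tau\xi_j$. This does not change the law of the algorithm. Put
$$B_j=\theta(0)+\tau(\xi_1+\dots+\xi_j)\sim N\big(0,(s_0+j\tau^2)I\big).$$
Let $N\le CH$ be the largest $j$ with $s_0+j\tau^2\le s_*$. Since $\tau^2\le s_*/H$, the variance of $B_N$ is in the critical window.

Take $R^2=C_1nH^3\ell^2/\lambda$ with $C_1$ large. The assumed width implies (5), so Lemma C.1 holds at all of $B_0,\dots,B_N$.

Epoch $j$ consists of the iterations before which exactly $j$ perturbations have been made. In that epoch write $\theta(k)=B_j+\Delta(k)$. A perturbation changes the center and leaves $\Delta$ unchanged. We show by induction that $\|\Delta(k)\|\le R$ and that the epoch index never exceeds $N$.

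Suppose both statements hold so far. By part 1, each epoch starts with $\|r\|\le Y+C\sqrt{nH}R\le m$. By part 2, after $t$ gradient steps within the epoch,
$$\|r\|\le m(1-\eta\mu/8)^t. \tag{6}$$
By part 1 again, the gradient steps of one epoch, including the step about to be taken, increase $\|\Delta\|^2$ by at most
$$\sum_{t\ge0}\eta\min\big\{Y^2,\,2Ym(1-\eta\mu/8)^t\big\}\le\frac{CY^2\ell}{\mu}.$$
There are at most $N+1$ epochs. So the next iterate satisfies $\|\Delta\|^2\le CHY^2\ell/\mu\le R^2$. By part 3, no perturbation is made in epoch $N$. This completes the induction.

The last epoch is therefore infinite. In it the residuals, and hence the steps, decay geometrically. This proves claim 1. By (6), an epoch either reaches loss $\epsilon$ or ends within $C(\ell+\log(1/\epsilon))/(\eta\mu)$ iterations. This proves claim 2. Claim 3 follows from part 4 and $s(k)\le s_*$. ∎

### C.1 Proofs of Lemmas

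**Proof of Lemma C.1.** By Lemma A.1, on the ball we have
$$\|J(\theta)\|\le C\sqrt{nH},\qquad\|J(\theta)-J(B)\|\le\omega:=C\sqrt nH^{14}R\zeta .$$
Write $J=J(\theta)$. For small $c_0$ we have $\eta\|J\|^2\le1$. Condition (5) gives
$$2\omega R\le1,\qquad\omega\|J\|\le\mu/16,\qquad\omega\le\sqrt\mu .$$

*Part 1.* We have $\|r-r(B)-J\Delta\|\le2\omega R\le1$ and $\|r(B)\|\le C\sqrt{n\ell}$. Hence $\|r-J\Delta\|\le Y$, which gives the bound on $\|r\|$. It also gives
$$\|\Delta^+\|^2-\|\Delta\|^2=-2\eta\langle r,J\Delta\rangle+\eta^2\|J^\top r\|^2\le\eta\big(2Y\|r\|-\|r\|^2\big).$$
The right side is at most both $\eta Y^2$ and $2\eta Y\|r\|$.

*Part 2.* The new residual is $r-\eta\bar JJ^\top r$, where $\bar J$ is the average of the Jacobian along the step. We have $\|\bar J-J\|\le2\omega$ and
$$\|(I-\eta JJ^\top)r\|^2\le\|r\|^2-\eta\|J^\top r\|^2\le(1-\eta\mu/2)\|r\|^2 .$$
So the new residual has norm at most $(1-\eta\mu/4+2\eta\omega\|J\|)\|r\|\le(1-\eta\mu/8)\|r\|$.

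*Part 3.* Since $\nabla_au_i=x_i^{(H)}$, the matrix $J(B)J(B)^\top$ dominates the Gram matrix of the last hidden layer. By Lemmas A.2 and A.3 and (5), its least eigenvalue is at least $c\lambda/H^2-CnH^2\zeta\ge4\mu$. Hence
$$\|\nabla L(\theta)\|=\|J^\top r\|\ge(2\sqrt\mu-\omega)\|r\|\ge\sqrt\mu\,\|r\| .$$

*Part 4.* Lemma A.1(3) gives $\gamma(s)^H\ge c/(H^6\sqrt m)\ge1/m$. If $\gamma(s)=\sqrt{\chi(s)}$, then $\chi(s)\ge m^{-2/H}\ge1-2\log m/H$. If $\gamma(s)=\gamma_0$, then $H\le C\log m$ and the claim is trivial. ∎

## D Proofs for Section 7

**Proof of Theorem 7.1.** Let $P$ be the number of parameters, and let $B(\cdot)$ be a standard Brownian motion in $\mathbb R^P$. We realize the algorithm by
$$\theta(0)=B(s_0),\qquad\tau\xi(k)=B(s(k+1))-B(s(k)).$$
Put $\Delta(k)=\theta(k)-B(s(k))$. Then $\Delta(k+1)=\Delta(k)-\eta\nabla L(\theta(k))$, and $\Delta(k+1)$ is determined by the path of $B$ up to time $s(k)$. Let $\mu=c_0\lambda/H^2$ and $R=C_1\sqrt\ell/\tau$, with $C_1$ large. The assumed width implies (5) with radius $R+1$.

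*Step 1: bounds along the whole path.* Choose a grid in $[s_0,s_*]$ that contains every $s(k)\le s_*$, has spacing at most $1/(CP\ell)$, and has $e^{O(\ell)}$ points. By the reflection principle in each coordinate, w.h.p. $B$ moves by at most $1$ within each cell. Apply Lemmas A.1 and C.1 at every grid point, with radius $R+1$. Then for all $t\in[s_0,s_*]$ and all $\|\Delta\|\le R$,
$$\|\nabla u_i(B(t)+\Delta)\|\le C\sqrt H,\qquad|\mathrm{Lap}\,u_i(B(t)+\Delta)|\le CH^{21}\ell/\tau. \tag{7}$$

*Step 2: the gradient steps stay small.* By Lemma C.1(1) and induction, as long as $s(k)\le s_*$,
$$\|\Delta(k)\|^2\le k\eta Y^2\le C\ell/\tau^2\le R^2 .$$
Lemma C.1(4) now proves the last sentence of the theorem.

*Step 3: one noise step barely changes the predictions.* Suppose $s(k+1)\le s_*$, and let
$$d_i(k)=u_i\big(B(s(k+1))+\Delta(k+1)\big)-u_i\big(B(s(k))+\Delta(k+1)\big).$$
By Itô's formula, with integrands evaluated at $B(t)+\Delta(k+1)$,
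$$d_i(k)=\int_{s(k)}^{s(k+1)}\langle\nabla u_i,dB(t)\rangle+\frac12\int_{s(k)}^{s(k+1)}\mathrm{Lap}\,u_i\,dt .$$
On the event of Step 1, (7) and Step 2 bound the quadratic variation of the first integral by $CH\tau^2$, and the second integral by $CH^{21}\ell\tau$. By Lemma G.3, w.h.p.,
$$\|d(k)\|\le C\sqrt nH^{21}\ell\tau\quad\text{for all such }k.$$

*Step 4: contraction in the window.* Write $r(k)=r(\theta(k))$. Let $k_0$ be the first index with $s(k_0)$ in the critical window. For $k\ge k_0$ with $s(k+1)\le s_*$, parts 2 and 3 of Lemma C.1 give
$$\|r(k+1)\|\le(1-\eta\mu/8)\|r(k)\|+\|d(k)\| .$$
Part 1 gives $\|r(k_0)\|\le C\sqrt{nH\ell}/\tau$.

If $s_*(1-1/(2H))\le s(k)\le s_*$, then $k-k_0\ge s_*/(4H\tau^2)$. Using $(1-z)^j\le1/(jz)$, we obtain
$$\|r(k)\|\le\frac{CH\tau^2}{\eta\mu}\cdot\frac{\sqrt{nH\ell}}{\tau}+\frac{C\sqrt nH^{21}\ell\tau}{\eta\mu}\le\frac{Cn^{3/2}H^{24}\ell}{\lambda}\,\tau .$$
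Squaring proves the theorem. ∎

## E Analysis of Gaussian Networks below the Critical Variance

In this section $B\sim N(0,sI)$, $s\le s_*$, $\gamma=\gamma(s)$ and $H^3\zeta\le c$. When $s=0$, Lemmas A.2 and E.1 are immediate, so their proofs assume $s>0$.

### E.1 Norms and Inner Products

Fix a unit input and let $\hat q_h=s\|x^{(h-1)}\|^2$. Given the earlier layers, $g^{(h)}\sim N(0,\hat q_hI)$. We always have $\hat q_h\le Q:=s_*\max\{1,\|\sigma\|_\infty^2\}$.

For $0<q\le Q$, the variable $\sigma(\sqrt qZ)/\sqrt{V(q)}$ has bounded sub-Gaussian norm. In case (a) this holds because $V\ge c$. In case (b) it holds because $|\sigma(z)|\le\sigma'(0)|z|$ and
$$V(q)\ge q\big(\mathbb E\sigma'(\sqrt qZ)\big)^2\ge cq .$$
So Bernstein's inequality gives, w.h.p., $\|x^{(h)}\|^2=V(\hat q_h)(1+O(\zeta))$ for every $h$. By Condition 3.2, the map $t\mapsto\log V(e^t)$ is $1$-Lipschitz. The relative errors therefore add, and
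$$\hat q_h=q_h(1+O(H\zeta))\qquad(h\le H+1). \tag{8}$$

**Proof of Lemma A.2.** Let $e_h=|\langle x_i^{(h)},x_j^{(h)}\rangle-K^{(h)}_{ij}|$, so $e_0=0$. Given the earlier layers, $\langle x_i^{(h)},x_j^{(h)}\rangle$ is w.h.p. within $C\zeta$ of its mean.

We compare this mean with $K^{(h)}_{ij}$ by Lemma G.2. By (8), the two $2\times2$ covariance matrices differ by at most $CH\zeta$ on the diagonal. Off the diagonal they differ by $se_{h-1}$. The function $X$ is Lipschitz, so along the interpolation $|\mathbb E\sigma'(v_i)\sigma'(v_j)|\le X(q_h)+CH\zeta$. Hence
$$e_h\le(\chi_h+CH\zeta)e_{h-1}+CH\zeta .$$
Lemma F.1 gives $\chi_h\le1+C\gamma_0^h$. All products of consecutive multipliers are therefore bounded, and $e_H\le CH^2\zeta$. ∎

### E.2 Products of Layer Jacobians

Let $D^{(h)}=\mathrm{diag}(\sigma'(g^{(h)}))$. For $1\le l\le h\le H$, define $T^{(h,l)}=\partial x^{(h)}/\partial x^{(l)}$. Thus
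$$T^{(l,l)}=I,\qquad T^{(h,l)}=D^{(h)}W^{(h)}T^{(h-1,l)}/\sqrt m .$$

**Lemma E.1.** W.h.p., for all $l\le h$,
$$\|T^{(h,l)}\|_F\le C\sqrt m\,\gamma^{h-l},\qquad\|T^{(h,l)}\|\le CH^2\gamma^{h-l}.$$

*Proof.* Condition on the layers before $h$, and write $T=T^{(h-1,l)}$ and $T'=T^{(h,l)}$. Let $v$ and $v'$ be the unit vectors along $x^{(h-1)}$ and $x^{(h)}$. We track three quantities,
$$t_F=\|T\|_F/\sqrt m,\qquad t_R=\|T^\top v\|,\qquad t_O=\|T\|,$$
and denote their values for $(T',v')$ by primes.

Decompose $W^{(h)}=\sqrt s\,\big(zv^\top+\tilde W(I-vv^\top)\big)$, where $z$ and $\tilde W$ are independent with standard Gaussian entries. Then $g^{(h)}=\sqrt{\hat q_h}\,z$, so $D=D^{(h)}$ and $v'$ are independent of $\tilde W$. With $U=(I-vv^\top)T$,
$$T'=\sqrt{s/m}\,\big(Dz\,(T^\top v)^\top+D\tilde WU\big). \tag{9}$$

Put $\gamma_h=\gamma+C\gamma_0^h+CH\zeta$. By Bernstein's inequality, (8) and Lemma F.1, w.h.p.,
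$$\|Dz\|\le C\sqrt m,\qquad\sqrt{s/m}\,\|D\|_F\le\gamma_h .$$
Next, $\mathbb E[Z\sigma(\sqrt qZ)\sigma'(\sqrt qZ)]=\sqrt q\,V'(q)$, and the variable inside this expectation has sub-exponential norm at most $C\sqrt{V(q)}$. The same three tools give
$$\sqrt{s/m}\,|\langle Dz,v'\rangle|\le\frac{\hat q_h|V'(\hat q_h)|}{V(\hat q_h)}\sqrt{\frac{sV(\hat q_h)}{\hat q_h}}\,(1+C\zeta)+C\zeta\le\gamma_h .$$

Now condition on $z$ as well. By Lemma G.1, w.h.p.,
$$\begin{aligned}\|D\tilde WU\|_F&\le\|D\|_F\|T\|_F+C\sqrt\ell\,t_O,\\ \|U^\top\tilde W^\top Dv'\|&\le C\|T\|_F+C\sqrt\ell\,t_O,\\ \|D\tilde WU\|&\le\|D\|_F\,t_O+C\|T\|_F+C\sqrt\ell\,t_O .\end{aligned}$$
Insert these bounds into (9), and use $t_R\le t_O$. We get
$$\begin{aligned}t_F'&\le\gamma_ht_F+C\zeta t_O,\\ t_R'&\le\gamma_ht_R+Ct_F+C\zeta t_O,\\ t_O'&\le\gamma_ht_O+Ct_R+Ct_F+C\zeta t_O .\end{aligned}$$

Let $\Psi=t_F+t_R/H+t_O/H^2$. Since $H^3\zeta\le1$ and $\gamma\ge1/2$,
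$$\Psi'\le(\gamma_h+C/H+CH^2\zeta)\Psi\le\gamma\,(1+C\gamma_0^h+C/H)\,\Psi .$$
At $h=l$ we have $\Psi\le3$. Hence $\Psi\le C\gamma^{h-l}$ at every layer $h\geq l$. ∎

### E.3 From the Gaussian Point to a Ball

**Proof of Lemma A.1.** Given the hidden layers, $f(B,x)$ is a centered Gaussian of bounded variance. So $|f(B,x)|\le C\sqrt\ell$ w.h.p.

*Step 1: block notation.* Put $W^{(H+1)}=a^\top$ and $g^{(H+1)}=f$. Stack all the $g^{(h)}$ into a vector $g\in\mathbb R^{Hm+1}$. We use two matrices on this space.

- $\mathcal W$ has block $W^{(h)}/\sqrt m$ in position $(h,h-1)$ for $2\le h\le H+1$, and is zero elsewhere.
- $\mathcal D$ is block diagonal, with blocks $D^{(1)},\dots,D^{(H)},0$.

For $w\in\{\gamma,1\}$, define
$$\mathcal N_w=(I-w^{-1}\mathcal W\mathcal D)^{-1},\qquad\mathcal M_w=w^{-1}\mathcal N_w\mathcal W .$$
Then $\mathcal N_w=I+\mathcal M_w\mathcal D$. We omit the subscript when $w=1$.

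The $(h,l)$ block of $\mathcal N_w$ is $w^{l-h}\,\partial g^{(h)}/\partial g^{(l)}$. For $h>l$, the $(h,l)$ block of $\mathcal M_w$ is $w^{l-h}W^{(h)}T^{(h-1,l)}/\sqrt m$, and its other blocks vanish. For a neuron $\alpha$, let $\mathcal N_{\alpha,l}$ be the part of row $\alpha$ that lies in block column $l$. Then
$$\partial g_\alpha/\partial W^{(l)}=\mathcal N_{\alpha,l}^\top\,(x^{(l-1)})^\top. \tag{10}$$
Note that $\|x^{(l-1)}\|\le C$ for every $\theta$.

At $B$ we have $\|\mathcal W\|\le C$ w.h.p. Also, $W^{(h)}$ is independent of $T^{(h-1,l)}$, so the entries of each block of $\mathcal M_w$ are conditionally Gaussian. Lemma E.1 then gives, w.h.p.,
$$\|\mathcal M_w\|+\|\mathcal N_w\|\le CH^3,\qquad\|\mathcal M_w\|_{\max}\le CH^2\zeta. \tag{11}$$
Let $p$ be the last row of $\mathcal M$. By Lemmas G.1 and E.1, each block of $p$ has norm at most $C(1+H^2\zeta)$. So $\|p\|\le C\sqrt H$, and (10) gives $\|\nabla f(B,x)\|\le C\sqrt H$.

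*Step 2: the resolvent stays bounded.* Primes denote values at a point $\theta$ of the ball. Write
$$\mathcal W'=\mathcal W+\mathcal U,\qquad\mathcal D'=\mathcal D+\mathcal E .$$
Then $\|\mathcal U\|\le R/\sqrt m$, $\|\mathcal E\|\le C$ and $\|\mathcal E\|_F\le C\|g'-g\|$.

Suppose for now that $\|g'-g\|\le2C_1H^6R$, with $C_1$ to be chosen. Since $\mathcal E$ is diagonal,
$$\|\mathcal E\mathcal M_w\mathcal E\|_F\le\|\mathcal M_w\|_{\max}\|\mathcal E\|_F^2 .$$
By (11) and the hypothesis of the lemma,
$$\|(\mathcal M_w\mathcal E)^2\|\le CC_1^2H^{17}R^2\zeta\le\tfrac12 .$$
It follows that
$$(I-\mathcal M_w\mathcal E)^{-1}=(I+\mathcal M_w\mathcal E)\big(I-(\mathcal M_w\mathcal E)^2\big)^{-1}$$
has norm at most $CH^3$. We also have the identity
$$I-w^{-1}\mathcal W'\mathcal D'=\mathcal N_w^{-1}(I-\mathcal M_w\mathcal E)-w^{-1}\mathcal U\mathcal D' .$$
The first term on the right has an inverse of norm at most $CH^6$. The second has norm at most $CR/\sqrt m$. Hence
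$$\|\mathcal N_w'\|\le CH^6, \tag{12}$$
with a constant that does not depend on $C_1$.

By (10) and (12), the derivative of $g$ with respect to $\theta$ has operator norm at most $C_1H^6$, which fixes $C_1$. A continuity argument along each segment from $B$ now removes our temporary assumption. On the whole ball, (12) holds and $g$ is $C_1H^6$-Lipschitz.

*Step 3: gradients.* The resolvent identity gives
$$\mathcal N'-\mathcal N=\mathcal M\mathcal E\mathcal N'+\mathcal N\mathcal U\mathcal D'\mathcal N',\qquad\mathcal M'-\mathcal M=(\mathcal N'-\mathcal N)\mathcal W'+\mathcal N\mathcal U .$$
Each row of $\mathcal M\mathcal E$ has norm at most $\|\mathcal M\|_{\max}\|\mathcal E\|_F\le CH^8R\zeta$. So each row of $\mathcal N'-\mathcal N$ and of $\mathcal M'-\mathcal M$ has norm at most $CH^{14}R\zeta$.

Each $x^{(l)}$ moves by at most $CH^6R/\sqrt m$. By (10), for every neuron $\alpha$,
$$\|\nabla g_\alpha(\theta)-\nabla g_\alpha(B)\|\le CH^{14}R\zeta\le1,\qquad\|\nabla g_\alpha(\theta)\|\le CH^3. \tag{13}$$
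Taking $\alpha$ to be the output gives the first two bounds of part 1.

Now apply the resolvent identity between any two points of the ball. By (12) and the Lipschitz bound on $g$, the matrix $\mathcal N$ is $CH^{18}$-Lipschitz in $\theta$. By (10), so is $\nabla f$. This proves part 1.

*Step 4: the Laplacian.* For each hidden neuron let $b_\alpha=\sigma''(g_\alpha)\|\nabla g_\alpha\|^2$, and let $b_\alpha=0$ at the output. By (13), $|b_\alpha|\le CH^6$ on the ball.

The vector $g^{(h+1)}=W^{(h+1)}x^{(h)}$ is linear in $W^{(h+1)}$, and $x^{(h)}$ does not depend on $W^{(h+1)}$. Therefore
$$\mathrm{Lap}\,g=\mathcal W(\mathcal D\,\mathrm{Lap}\,g+b),\qquad\text{and so}\qquad\mathrm{Lap}\,f=\langle p,b\rangle .$$
At $B$ this equals $\big\langle a,\ m^{-1/2}\sum_lT^{(H,l)}b^{(l)}\big\rangle$. The second vector is independent of $a$ and has norm at most $CH^9$. Thus $|\mathrm{Lap}\,f(B,x)|\le CH^9\sqrt\ell$ w.h.p.

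By (13) and the bound on $\sigma'''$,
$$\|b'-b\|\le CH^6\|g'-g\|+C\sqrt{Hm}\,H^{17}R\zeta\le CH^{17.5}R\sqrt\ell .$$
Consequently
$$|\langle p',b'\rangle-\langle p,b\rangle|\le CH^{14}R\zeta\cdot H^6\sqrt{Hm}+C\sqrt H\,\|b'-b\|\le CH^{21}R\sqrt\ell .$$
This proves part 2.

*Step 5: two inputs.* Join $x$ to $x'$ by a great-circle arc of length at most $\pi$. Place $O(\sqrt m)$ points on it with spacing at most $m^{-1/2}$, and apply Steps 1 and 2 at each of them with radius $R+C$. W.h.p., the restriction of $W^{(1)}$ to the plane of the arc has norm at most $C\sqrt m$ throughout the ball of radius $R$.

Let $\theta$ be in that ball, let $z$ be on the arc, and let $z_0$ be the nearest chosen point. Replacing the input $z_0$ by $z$ has the same effect on $g$ as adding $W^{(1)}(z-z_0)z_0^\top$ to $W^{(1)}$. This matrix has Frobenius norm at most $C$. So (12) with $w=\gamma$ applies at $(\theta,z)$ and gives
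$$\|\partial f/\partial g^{(1)}\|\le CH^6\gamma^H .$$
Along the arc, $g^{(1)}$ moves at speed at most $C\sqrt m$. Integrating proves part 3. ∎

## F The Critical Variance and Full Rankness of $K^{(H)}$

### F.1 The Critical Variance

**Lemma F.1.** The critical variance exists, and $\chi$ is continuous on $[0,s_*]$. Let
$$Q=s_*\max\{1,\|\sigma\|_\infty^2\},\qquad\nu=\sup_{0<q\le Q}\frac{q|V'(q)|}{V(q)}\le1 .$$
There is $\gamma_0\in[1/2,1)$ such that, for $0<s\le s_*$ and $h\ge1$,
$$\max\Big\{\sqrt{\chi_h},\ \nu\sqrt{q_{h+1}/q_h}\Big\}\le\gamma(s)+C\gamma_0^h .$$
In case (a), for $s$ in the critical window, we also have $c\le q_h\le C$ and
$$|\chi_hq_h/q_{h+1}-1|\le C(\gamma_0^h+1/H). \tag{14}$$

*Proof.* By Lemma G.2, $V$ and $X$ are Lipschitz on $[0,\infty)$.

*Case (a).* Fix $S>0$, and let $s\le S$ and $Q_S=S\max\{1,\|\sigma\|_\infty^2\}$. The function $V$ is bounded below on $[0,Q_S]$, and $qV'(q)/V(q)\to0$ as $q\to0$. By Condition 3.2, the supremum $\nu_S$ of $q|V'|/V$ on $(0,Q_S]$ is less than $1$.

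The map $\log q\mapsto\log(sV(q))$ is therefore a $\nu_S$-contraction of $(-\infty,\log Q_S]$. Its first step has size $|\log V(s)|\le C$. Hence it has a fixed point $\log q_\infty(s)$, and
$$|\log q_h-\log q_\infty|+|\chi_h-\chi(s)|\le C\max\{\nu_S,1/2\}^h .$$
The fixed point is Lipschitz as a function of $\log s$. So $\chi(s)=sX(q_\infty(s))$ is locally Lipschitz on $(0,\infty)$, and it tends to $0$ as $s\to0$.

For large $s$, the equation $q_\infty=sV(q_\infty)$ forces $1\le q_\infty\le Cs$. For $q\ge1$ we have $X(q)\ge c/\sqrt q$, since $\sigma'$ is bounded below on some interval. Thus $\chi(s)\ge c\sqrt s$ for large $s$, and $s_*$ exists.

Take $S=s_*$ and $\gamma_0=\max\{\nu,1/2\}$. The displayed estimate gives the first inequality of the lemma. In the critical window, $s\ge s_*/2$ gives $q_h\ge c$, and the Lipschitz property gives $|\chi(s)-1|\le C/H$. This proves (14).

*Case (b).* For $q>0$ we have $V(q)<\sigma'(0)^2q$. So for $s\le\sigma'(0)^{-2}$, the sequence $q_h$ decreases to $0$ and $\chi(s)=s\sigma'(0)^2$. Hence $s_*=\sigma'(0)^{-2}$. Both $\chi_h$ and $q_{h+1}/q_h$ are at most $\chi(s)$, so we can take $\gamma_0=1/2$. ∎

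### F.2 The Least Eigenvalue

Let $\pi_{h,k}$ be the squared $k$-th normalized Hermite coefficient of $z\mapsto\sigma(\sqrt{q_h}z)/\sqrt{V(q_h)}$. Then
$$\kappa_h(t)=\sum_{k\ge0}\pi_{h,k}t^k$$
is a probability generating function. The correlation matrices $\Gamma^{(0)}=K^{(0)}$ and $\Gamma^{(h)}=K^{(h)}/V(q_h)$ satisfy $\Gamma^{(h)}_{ij}=\kappa_h(\Gamma^{(h-1)}_{ij})$. With $g\sim N(0,q_h)$,
$$\kappa_h'(0)=\frac{q_h(\mathbb E\sigma'(g))^2}{V(q_h)},\qquad\kappa_h^{(j)}(1)=\frac{q_h^j\,\mathbb E\sigma^{(j)}(g)^2}{V(q_h)}\quad(j\le3).$$
These are standard properties of the Hermite expansion (Daniely et al., 2016). We also use the fact that entrywise powers of a positive semidefinite matrix are positive semidefinite.

We first check that $\lambda>0$ when no two inputs are parallel. In that case the matrix $(\langle x_i,x_j\rangle^k)_{ij}$ tends to $I$ as $k\to\infty$. Since $\sigma$ is not a polynomial, infinitely many $\pi_{1,k}$ are positive. So $K^{(1)}(s)$ is positive definite for every $s>0$, and $\lambda>0$ by continuity.

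**Proof of Lemma A.3.** *Case (a).* Let $\Phi=\kappa_H\circ\dots\circ\kappa_2$. Its coefficients are nonnegative, so $\Gamma^{(H)}\succeq\Phi'(0)\Gamma^{(1)}$. Since $V(q_h)\in[c,C]$, it suffices to show that $\Phi'(0)\ge c/H^2$.

Put $\mu_h=\kappa_h'(1)=\chi_hq_h/q_{h+1}\ge c$, and let $P_h=\mu_2\cdots\mu_h$ with $P_1=1$. By (14), $P_h\in[c,C]$ for $h\le H$. For $w\in(0,1]$, define
$$\alpha_h(w)=\frac{\kappa_h'(1-w)}{\mu_h},\qquad\psi_h(w)=\frac{1-\kappa_h(1-w)}{\mu_hw}=\frac1w\int_0^w\alpha_h .$$

The $q_h$ lie in a compact subset of $(0,\infty)$. Since $\sigma$ is nondecreasing and not affine, we have $\pi_{h,1}\ge c$ and $\sum_{k\ge2}\pi_{h,k}\ge c$. Together with $\kappa_h''(1)\le C$, these bounds give
$$c\le\alpha_h\le\psi_h\le1,\qquad cw\le1-\psi_h(w)\le Cw. \tag{15}$$
With $b_h=\kappa_h''(1)/\mu_h$, the bound $\kappa_h'''(1)\le C$ gives
$$\alpha_h(w)=1-b_hw+O(w^2),\qquad\psi_h(w)=1-b_hw/2+O(w^2).$$
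Combining this with (15),
$$\alpha_h(w)\ge\psi_h(w)^2e^{-Cw^2}. \tag{16}$$

Let $w_1=1$ and $w_h=1-\kappa_h(1-w_{h-1})=\mu_hw_{h-1}\psi_h(w_{h-1})$. By (15),
$$\frac{P_h}{w_h}-\frac{P_{h-1}}{w_{h-1}}=\frac{P_{h-1}}{w_{h-1}}\Big(\frac1{\psi_h(w_{h-1})}-1\Big)\in[c,C].$$
Hence $c/h\le w_h\le C/h$. By the chain rule and (16),
$$\Phi'(0)=\prod_{h=2}^H\mu_h\alpha_h(w_{h-1})\ge P_H\Big(\frac{w_H}{P_H}\Big)^2\exp\Big(-C\sum_hw_h^2\Big)\ge\frac c{H^2}.$$

*Case (b).* Let $\beta_h=\mathbb E\sigma'(g)/\sigma'(0)$ with $g\sim N(0,q_h)$. Keeping only the linear Hermite term gives
$$K^{(h)}\succeq(s/s_*)\,\beta_h^2\,K^{(h-1)} .$$
Gaussian integration by parts and $0\le\sigma(z)/z\le\sigma'(0)$ give
$$q_h\,\mathbb E\sigma'(g)=\mathbb E[g\sigma(g)]\ge V(q_h)/\sigma'(0).$$
Thus $\beta_h\ge s_*V(q_h)/q_h\ge q_{h+1}/q_h$. Multiplying over the layers,
$$K^{(H)}\succeq(1-1/H)^H\,(q_{H+1}/q_2)^2\,K^{(1)} .$$

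It remains to bound $q_{H+1}$ from below. For $q\le s_*$ we have $\mathbb E\sigma'(\sqrt qZ)\ge\max\{c,\ \sigma'(0)-Cq\}$. Together with $V(q)\ge q(\mathbb E\sigma'(\sqrt qZ))^2$, this gives $s_*V(q)\ge q/(1+Cq)$. Therefore
$$\frac1{q_{h+1}}\le\frac{s_*}{s}\Big(\frac1{q_h}+C\Big),$$
and $q_{H+1}\ge c/H$ in the critical window. ∎

**Proof of Remark 6.1.** The parameter $\lambda$ enters the proofs only through Lemma A.3, so it suffices to bound $\lambda_{\min}(K^{(H)})$.

Let $\xi$ be a random integer with generating function $\Phi\circ\kappa_1$. The proof above gives $\mathbb E\xi\in[c,C]$ and $\Pr(\xi>0)\le w_H\le C/H$. Differentiating the composition twice at $1$ gives a sum of $H$ bounded terms, so $\mathbb E\xi^2\le CH$.

Put $k_0=\lceil\log(2n)/\rho\rceil$. If $H\ge Ck_0$, then
$$\mathbb E[\xi\,\mathbf 1\{\xi\ge k_0\}]\ge\mathbb E\xi-k_0\Pr(\xi>0)\ge c .$$
By Cauchy–Schwarz, $\Pr(\xi\ge k_0)\ge c/H$. By Gershgorin's theorem, $(\langle x_i,x_j\rangle^k)_{ij}\succeq I/2$ for every $k\ge k_0$. Hence $\lambda_{\min}(K^{(H)})\ge c/H$. ∎

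## G Useful Technical Lemmas

We use the following standard facts. For Bernstein's inequality, Gaussian concentration and Gaussian interpolation, see Vershynin (2018). Bernstein's inequality is used in this form: an average of $m\ge\ell$ independent variables of sub-exponential norm at most $b$ is w.h.p. within $Cb\zeta$ of its mean.

**Lemma G.1 (Chevet–Gordon; see Halko et al., 2011, Propositions 10.1 and 10.3).** Let $G$ have independent standard Gaussian entries, and let $A,A'$ be fixed matrices. Then
$$\mathbb E\|AGA'\|\le\|A\|_F\|A'\|+\|A\|\|A'\|_F,\qquad\mathbb E\|AGA'\|_F\le\|A\|_F\|A'\|_F .$$
A $b$-Lipschitz function of $G$ exceeds its mean by $bt$ with probability at most $e^{-t^2/2}$. Both norms above are $\|A\|\|A'\|$-Lipschitz functions of $G$.

**Lemma G.2 (Gaussian Interpolation).** Let $F$ be $C^2$ with bounded derivatives up to order two. Let $\Sigma_0,\Sigma_1$ be positive semidefinite, and put $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$. Then
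$$\mathbb E_{N(0,\Sigma_1)}F-\mathbb E_{N(0,\Sigma_0)}F=\frac12\int_0^1\big\langle\Sigma_1-\Sigma_0,\ \mathbb E_{N(0,\Sigma_t)}\nabla^2F\big\rangle\,dt .$$

**Lemma G.3 (Exponential Martingale Inequality).** Let $M$ be a continuous local martingale with $M_0=0$. For all $t,z,v>0$,
$$\Pr\big(|M_t|\ge z,\ \langle M\rangle_t\le v\big)\le2e^{-z^2/(2v)} .$$
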